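# Gradient Sampling for Blind IRS Beamforming: Global Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient sampling configures an intelligent reflecting surface (IRS) from signal-to-noise ratio (SNR) feedback alone. Lai, Li, and Shen proved that it approaches first-order stationarity, which gives no guarantee on the SNR attained. This work proves global, finite-time guarantees for the same algorithm. Consider $N$ elements with $K$ phase choices each, none of which dominates the channel. Over polynomially many blocks, with or without a direct channel, the average SNR essentially reaches $1/4$ of the global optimum for $K=3$, $1/2$ for $K=4$, and $(1-2/K)^2$ for $K\ge5$. The first two ratios are exact, and no positive ratio holds for $K=2$. With uniformly random channel phases and a non-negligible direct channel, the algorithm is asymptotically globally optimal for every $K\ge2$ within $O(N^2)$ blocks.

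## I. Introduction

An IRS improves a wireless link by adjusting the phase shifts of its reflective elements (REs). Blind beamforming makes this adjustment without estimating channels. Lai, Li, and Shen [1] proposed *gradient sampling*, in which every RE runs the gradient bandit rule [2] on the common SNR feedback. Their main theorems show that the gradient of the expected SNR vanishes under Robbins–Monro learning rates, and that its smallest mean square over $T$ blocks is $O(1/\sqrt T)$ under the learning rate $\eta/\sqrt T$. They regard stationarity as the strongest general conclusion available. We strengthen both theorems without changing the algorithm:

- We bound the average SNR, training included, by a fraction of the *global* optimum (Theorem 1). An asymptotic version covers Robbins–Monro learning rates (Theorem 2).
- We determine the exact worst-case ratio on large surfaces for $K\le4$ (Theorem 3). For the four-phase hardware of [1], the worst-case loss is a factor of two, or 3 dB.
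- For random channel phases, we bound the regret against the global optimum by $\varepsilon T$ for any $\varepsilon>0$ (Theorem 4).

Several other blind methods have performance guarantees. The conditional sample mean method [3] uses order $N^2\log^3N$ samples to align the reflected channels with the direct one. Its ratio is $\cos^2(\pi/K)$, and an enhanced version does better. A grouping strategy handles a missing direct channel [4], and sensing-based methods are nearly optimal [5]. These methods are designed around the channel model. Our question is what the model-free rule of [1] achieves.

For a single learner, the gradient bandit rule converges to a global optimum [6]. For several learners with exact gradients, [7], [8] study convergence to Nash equilibria and the price of anarchy. Benign landscapes for combinatorial problems are obtained in [9] by designing the sampler and adding regularization.

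The closest work besides [1] is by Li, Lai, and Wang [10]. They prove stationarity for general common rewards and exhibit suboptimal traps. Their global rates require certificates that exclude such traps. The IRS objective has traps whose SNR is nearly zero, so we instead control the path that starts from the uniform distribution.

Our main new tool is Proposition 1, which bounds the progress of one RE however the signal from the other REs rotates. Escaping a saddle through sampling noise is an idea from [11], [12]. Our worst-case channel adapts the symmetric example in [3, Fig. 1], and Theorem 4 uses a standard mean-field coupling [13].

*Notation:* We identify $\mathbb C$ with $\mathbb R^2$, so $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. The constant $C$ depends only on $K$ and may grow between occurrences, as may the constants in $O(\cdot)$. The symbol $\Delta$ denotes the change in one block, and $\mathbb E_t$ denotes expectation given the history before block $t$.

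## II. System Model

Let $h_0$ be the direct channel and $h_1,\ldots,h_N$ the cascaded reflected channels, all fixed and unknown. Each phase shift lies in $\Phi_K=\{2\pi k/K:0\le k<K\}$.

With transmit power $P$ and noise power $\sigma^2$, we measure SNR in units of $\rho=(P/\sigma^2)(\sum_{n=0}^N|h_n|)^2$, and learning rates in units of $1/\rho$. We may therefore write
$$
\mathrm{SNR}(\boldsymbol\theta)=\Big|h_0+\sum_{n=1}^Nh_ne^{j\theta_n}\Big|^2,\qquad a_0+A=1,
$$
where $a_n=|h_n|$ and $A=\sum_{n\ge1}a_n$. The global optimum $R_{\max}$ is at most $1$. Let $a_*=\max_{n\ge1}a_n$, which is $O(1/N)$ when the REs have comparable strengths. Sums over $n$ run from $1$ to $N$ from now on.

Our guarantees involve the constant
$$
\kappa=\begin{cases}\cos(\pi/K),&K=3,4,\\ 1-2/K,&K\ge5.\end{cases}
$$

## III. A Geometric Perspective of Gradient Sampling

### A. Review of Gradient Sampling [1]

RE $n$ keeps preferences $H_n^t\in\mathbb R^K$, starting from $H_n^1=0$. In block $t$, the REs independently draw $\theta_n^t$ from $\pi_n^t=\operatorname{softmax}(H_n^t)$ and update
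$$
H_n^{t+1}=H_n^t+\gamma^tg_n^t,\qquad
g_n^t(\varphi)=\delta^t\big(\mathbb 1\{\theta_n^t=\varphi\}-\pi_n^t(\varphi)\big).
$$
Here $\delta^t$ is the current SNR minus the average of the previous ones, that average being $0$ when $t=1$. Thus $|\delta^t|\le1$, $\|g_n^t\|\le\sqrt2$, and the entries of $H_n^t$ sum to zero. If $R(\mathbf H)$ is the expected SNR under preferences $\mathbf H$, then $\mathbb E_t\mathbf g^t=\nabla R(\mathbf H^t)$ [1, Proposition 3].

For one preference vector $H$ with softmax $\pi$, define
$$
\mu(H)=\sum_\varphi\pi(\varphi)e^{j\varphi},\qquad
p(H,u)(\varphi)=\pi(\varphi)\langle u,e^{j\varphi}-\mu(H)\rangle .
$$
Put $\nu_n=h_n\mu(H_n)$, $m=h_0+\sum_n\nu_n$, and $m_n=m-\nu_n$. Independence gives
$$
Q\triangleq R-\sum_na_n^2=|m|^2-\sum_n|\nu_n|^2,\qquad
\nabla_{H_n}R=2p(H_n,\bar h_nm_n). \tag{1}
$$

*Remark 1:* Even local optimality implies no positive ratio. Take $K=4$, $h_n=A/N$, and $h_0=A(1-2/N)$. The configuration $\theta_n\equiv\pi$ is strictly better than every single-RE change, yet its SNR is at most $4/N^2$, while $R_{\max}=1$.

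The following standard estimate controls the sampling noise.

**Lemma 1.** Let $t_0\le\tau$ be stopping times, and suppose that the squared learning rates between them sum to at most $\eta^2\le1$. Suppose that the first two derivatives of a function $\Psi$ in the direction $\mathbf g^t$ are bounded by $L$ along each of these updates. Then, for $t_0\le t\le\tau$,
$$
\Psi(\mathbf H^t)=\Psi(\mathbf H^{t_0})+\sum_{i=t_0}^{t-1}\gamma^i\langle\nabla\Psi,\nabla R\rangle(\mathbf H^i)+\mathrm{err}^t,
\qquad \mathbb E\sup_t|\mathrm{err}^t|\le3L\eta .
$$

*Proof:* The Taylor remainders sum to at most $L\eta^2/2$. The rest of the error is a martingale with variance at most $L^2\eta^2$. Apply Doob's inequality. ∎

Since $\sum_na_n\le1$, the lemma applies to $Q$ and $R$ with $L=O(1)$, independently of $N$.

### B. Progress of a Single RE

Let $y(\varphi)=e^{-H(\varphi)}$ and $Z=\sum_\varphi e^{H(\varphi)}$. Along $\dot H=p(H,u)$,
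$$
\dot y(\varphi)=-\langle u,e^{j\varphi}-\mu\rangle/Z. \tag{2}
$$
The right side is affine in $e^{j\varphi}$. Without noise, an RE therefore stays in a two-dimensional family, however $u$ varies.

To describe this family, let $c(v)>\max_\varphi\langle v,e^{j\varphi}\rangle$ be the unique solution of
$$
\prod_{\varphi\in\Phi_K}\big(c(v)-\langle v,e^{j\varphi}\rangle\big)=1,\qquad v\in\mathbb C. \tag{3}
$$
Denote the factors by $y_v(\varphi)$, and set $H_v=-\log y_v$. Differentiating (3) gives $\nabla c=\mu(H_v)$, and hence $dH_v=Zp(H_v,dv)$. It follows that
$$
u^{\mathsf T}\nabla^2c\,u=Z\|p(H_v,u)\|^2,\qquad
D\triangleq c-\langle v,\nabla c\rangle=\frac KZ,\qquad
\nabla D=-\nabla^2c\,v. \tag{4}
$$
The AM–GM inequality gives $0<D<1$ for $v\ne0$. As $|v|\to\infty$, the largest factor in (3) diverges, so the smallest tends to zero and $D\to0$.

By (1), the quadratic form in (4) measures the contribution of one RE to the growth of the SNR. The next result shows that this contribution totals at least $\kappa$ along every path from the origin to infinity.

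**Proposition 1.** For $K\ge3$, there is a continuous semialgebraic function $V:\mathbb C\to[0,\kappa)$, smooth away from $0$, such that $V(0)=0$, $V(v)\to\kappa$ as $|v|\to\infty$, and
$$
|\langle\nabla V(v),u\rangle|\le u^{\mathsf T}\nabla^2c(v)\,u
\qquad(v\ne0,\ |u|=1). \tag{5}
$$

*Proof:* We first compute the Hessian. Write $v=re^{j\alpha}$, $\psi=K\alpha$, and $x=c/r>\cos(\pi/K)$. Let $\mathsf T(x)$ be the degree-$K$ Chebyshev polynomial of the first kind, and let $\mathsf U=\mathsf T'/K$. Both $\mathsf U$ and $\mathsf U'$ are positive on this range. The classical identity
$$
\prod_\varphi(x-\cos(\alpha-\varphi))=2^{1-K}(\mathsf T(x)-\cos\psi)
$$
turns (3) into
$$
E\triangleq\mathsf T(x)-\cos\psi=2^{K-1}r^{-K}. \tag{6}
$$
Therefore $r\,\partial_rx=-E/\mathsf U$, $\partial_\alpha x=-\sin\psi/\mathsf U$, and $D=rE/\mathsf U$.

Set $\Gamma=\mathsf U'/\mathsf U^2>0$. The identities $\mathsf T^2-1=(x^2-1)\mathsf U^2$ and $(x^2-1)\mathsf U'=K\mathsf T-x\mathsf U$ imply $x\mathsf U=K\mathsf T-\Gamma(\mathsf T^2-1)$. Differentiating $c=rx$ now gives the entries of the Hessian in the orthonormal polar frame:
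$$
\begin{aligned}
c_{rr}&=Dr^{-2}[K-1-\Gamma(\mathsf T-\cos\psi)],\\
(c_\alpha/r)_r&=-Dr^{-2}\Gamma\sin\psi,\\
c_r/r+c_{\alpha\alpha}/r^2&=Dr^{-2}[K-1-\Gamma(\mathsf T+\cos\psi)].
\end{aligned}
$$
With $b=K-1-\Gamma(\mathsf T+1)$ and $\mathbf n=(\cos\frac\psi2,-\sin\frac\psi2)^{\mathsf T}$, this reads
$$
\nabla^2c=\frac D{r^2}\mathbf B,\qquad \mathbf B=b\mathbf I+2\Gamma\mathbf n\mathbf n^{\mathsf T}. \tag{7}
$$
Moreover, the expansion $K\mathsf U/(\mathsf T-1)=\sum_\varphi(x-\cos\varphi)^{-1}$ yields
$$
\Lambda(x)\triangleq x-\frac{\mathsf T+1}{\mathsf U}
=\frac1K\sum_{\varphi\ne0}\frac{\sin^2\varphi}{x-\cos\varphi},
\qquad b=-\Lambda'. \tag{8}
$$
Thus $b$ is positive and decreasing. The smallest eigenvalue of $\nabla^2c$ is $Eb/(r\mathsf U)$.

*Case $K\ge5$.* Define $x_0>1$ by $\mathsf T(x_0)=1+2^{K-1}r^{-K}$, and let $V=\Lambda(x_0)$. As $r$ increases from $0$ to $\infty$, $V$ increases from $0$ to $\Lambda(1)=1-2/K$. By (6), $x_0\ge x$. Since $b/\mathsf U$ is decreasing,
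$$
|\nabla V|=\frac{Eb(x_0)}{r\mathsf U(x_0)}\le\frac{Eb(x)}{r\mathsf U(x)},
$$
which proves (5).

*Case $K=3,4$.* Consider the ray $\alpha=\pi/K$. As $r$ increases along it, $x$ decreases from $\infty$ to $\cos(\pi/K)$, and $c_r=\Lambda(x)$ increases from $0$ to $\kappa$. Also $dD=-r\,d\Lambda$ on this ray.

For $v\neq0$, take the point of the ray with the same $D$ as $v$. Let $\hat r$ be its radius, and let $V(v)$ be its value of $\Lambda$. Then $V$ has the required limits, and (4) gives $\nabla V=\nabla^2c\,v/\hat r$.

Let $\mathbf e$ be the radial unit vector, and put $\widetilde{\mathbf B}=2\mathbf B-b\mathbf I$. For a unit vector $u$, we have $b\,u^{\mathsf T}\widetilde{\mathbf B}u\le(u^{\mathsf T}\mathbf Bu)^2$. Furthermore,
$$
\mathbf e^{\mathsf T}\mathbf B\widetilde{\mathbf B}^{-1}\mathbf B\mathbf e
=b+\frac{4\Gamma^2}{b+4\Gamma}\cos^2\frac\psi2
\le b+\frac\Gamma2(1+\cos\psi).
$$
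The Cauchy–Schwarz inequality therefore gives
$$
\langle\nabla V,u\rangle^2\le\frac{r^2}{\hat r^2}
\Big(1+\frac{\Gamma(1+\cos\psi)}{2b}\Big)(u^{\mathsf T}\nabla^2c\,u)^2. \tag{9}
$$

It remains to bound $\hat r/r$. Using (6), define
$$
G=r^2D^{2/(K-1)}=4\mathsf U^{-2/(K-1)},\qquad
\zeta=-\frac K{K-1}\log D=\frac K{K-1}\log\mathsf U-\log(2E).
$$
On the ray, $E=\mathsf T+1$, and $G$ is a function $\widehat G(\zeta)$. Differentiating in $x$ gives
$$
\frac{\widehat G'}{\widehat G}=\frac{2\Gamma(\mathsf T+1)}{Kb}. \tag{10}
$$
By (8), $b=2/(2x+1)^2$ for $K=3$ and $b=1/(2x^2)$ for $K=4$. Hence
$$
\widehat G'=\frac{32x(x+1)}{3(4x^2-1)}\quad(K=3),\qquad
\widehat G'=\frac{2(6x^2-1)}{[4x(2x^2-1)]^{2/3}}\quad(K=4).
$$
The $x$-derivatives of these expressions have the signs of $-(4x^2+2x+1)$ and $-(6x^2+1)$, respectively. Since $\zeta$ decreases in $x$ on the ray, $\widehat G$ is convex.

Now take the point of the ray with the same $x$ as $v$, and call its coordinate $\zeta_0$. It has the same $G$ as $v$, and
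$$
\zeta(v)-\zeta_0=\log\frac{\mathsf T+1}E\ge\frac{1+\cos\psi}{\mathsf T+1}.
$$
Convexity and (10) imply
$$
\frac{\hat r^2}{r^2}=\frac{\widehat G(\zeta(v))}{\widehat G(\zeta_0)}
\ge1+\frac{2\Gamma(1+\cos\psi)}{Kb}.
$$
Since $2/K\ge1/2$, substituting this into (9) proves (5). ∎

Sampling noise moves the preferences off the family $\{H_v\}$. We therefore extend the result to all preferences.

**Proposition 2.** Let $K\ge3$, and let $\varepsilon>0$ be sufficiently small in terms of $K$. There are $M\le\varepsilon^{-C}$ and a twice continuously differentiable function $W\ge0$ on $\{H:\sum_\varphi H(\varphi)=0\}$ such that $W(0)=0$, $\|\nabla W\|\le M$, $\|\nabla^2W\|\le M$, and
$$
\langle\nabla W(H),p(H,u)\rangle\le\|p(H,u)\|^2-\frac1M\mathbb 1\{W(H)<\kappa-5\varepsilon\} \tag{11}
$$
for every $H$ and every unit vector $u$.

*Proof:* Decompose $y(\varphi)=\tilde c-\langle v,e^{j\varphi}\rangle+\xi(\varphi)$, where $\xi$ is orthogonal to $1$, $\cos\varphi$, and $\sin\varphi$. By (2), motion in the direction $p(H,u)$ gives $\dot v=u/Z$ and $\dot\xi=0$.

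Choose nondecreasing, 1-Lipschitz, twice continuously differentiable functions $\chi_1,\chi_2$, semialgebraic jointly in $(s,\varepsilon)$, as follows:

- $\chi_1(s)=0$ for $s\le\varepsilon$, and $\chi_1(s)\ge s-2\varepsilon$ everywhere.
- $\chi_2(s)=s$ for $s\le\kappa-5\varepsilon$, and $\chi_2$ is constant for $s\ge\kappa-4\varepsilon$.

For a parameter $d>0$, set
$$
W=\chi_2\big((1-\varepsilon)\chi_1(V(v))+\|\xi\|^2/d^2\big).
$$
Let $\mathcal K$ be the set where the argument of $\chi_2$ is at most $\kappa-4\varepsilon$. Outside $\mathcal K$, $W$ is constant and (11) holds.

On $\mathcal K$, we have $\|\xi\|\le d$ and $V(v)\le\kappa-\varepsilon$. Thus $v$ lies in a compact set independent of $d$. The positive vectors $y$ and $y_v$ both have product one, so neither exceeds the other in every entry. This gives $|\tilde c-c(v)|\le d$ and $\|y-y_v\|_\infty\le2d$.

Since $K\ge3$, the form $\|p(H,u)\|^2$ is positive definite in $u$. For small $d$, the set $\mathcal K$ is therefore compact, and (4) and continuity give
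$$
Z(H)\|p(H,u)\|^2\ge(1-\varepsilon/2)\,u^{\mathsf T}\nabla^2c(v)\,u\quad\text{on }\mathcal K.
$$
Together with (5), this yields $\langle\nabla W,p\rangle\le(1-\varepsilon/2)\|p\|^2$. By compactness, all the claims hold for some finite $M$.

Finally, in the coordinates $y$ we have $\partial/\partial H(\varphi)=-y(\varphi)\,\partial/\partial y(\varphi)$, so all the functions involved are semialgebraic. By the Tarski–Seidenberg theorem, the infimum of the admissible $M$ over all $d$ is a semialgebraic function of $1/\varepsilon$. A semialgebraic function of one variable grows at most polynomially at infinity [14, Proposition 2.6.1]. ∎

## IV. Global Performance Analysis

Throughout this section $K\ge3$. In the proofs, we may assume that $\varepsilon$ is small enough for Proposition 2.

### A. Growth of the SNR

We first combine the progress of all the REs.

**Proposition 3.** Let $\varepsilon$ and $M$ be as in Proposition 2. Let $0<q\le1$ satisfy $q\ge a_0^2$, and suppose that $\sum_t(\gamma^t)^2\le(\varepsilon q)^C$. Suppose that, at a stopping time $t_0$, we have $Q\ge q$ and $\|H_n\|\le\varepsilon/M$ for all $n$. Then, with conditional probability at least $1-\varepsilon$,
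$$
R(\mathbf H^t)\ge(a_0+\kappa A)^2-2a_*\log(3/q)-17\varepsilon \tag{12}
$$
for every $t$ such that $\sum_{i=t_0}^{t-1}\gamma^i\ge N(\varepsilon q)^{-C}$.

*Proof:* For $0<Q\le1$, define
$$
w=\sqrt{Q+a_*^2}-a_*\in[Q/3,1],\qquad F(Q)=w+a_*\log w .
$$
Then $F'=1/(2w)$. By (1), $Q\le|m|^2-|\nu_n|^2\le|m_n|^2+2a_*|m_n|$, so $|m_n|\ge w$ for every $n$.

Consider $\Psi=F(Q)-\sum_na_nW(H_n)$. Let $I$ be the set of REs with $W(H_n)<\kappa-5\varepsilon$. Write $p_n=p(H_n,u_n)$, where $u_n$ is the direction of $\bar h_nm_n$. By (1), (11), and the Cauchy–Schwarz inequality,
$$
\langle\nabla\Psi,\nabla R\rangle
=\sum_n2a_n^2|m_n|\Big(\frac{|m_n|}w\|p_n\|^2-\langle\nabla W(H_n),p_n\rangle\Big)
\ge\frac{2w}{MN}\Big(\sum_{n\in I}a_n\Big)^2. \tag{13}
$$

Stop the process if $Q<q/2$. Each update changes $Q$ by $O(\gamma^t)$, so all updates up to that time stay in $\{Q\ge q/4\}$. There the first two directional derivatives of $\Psi$ are polynomially bounded in $1/(\varepsilon q)$.

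Take $C$ large. Lemma 1 and Markov's inequality show that, with probability at least $1-\varepsilon$, the errors for $Q$ and $\Psi$ never exceed $\varepsilon q/4$. We work on this event. Since the drift of $Q$ is nonnegative, the process is never stopped, and $R$ never falls more than $\varepsilon$ below an earlier value.

We have $\Psi\le1$ and
$$
\Psi(\mathbf H^{t_0})\ge F(q)-\varepsilon\ge-\log(3/q)-\varepsilon.
$$
Also $w\ge q/6$. Summing (13) shows that $\sum_{n\in I}a_n\le\varepsilon$ in some block before the learning rates sum to $N(\varepsilon q)^{-C}$. In that block,
$$
F(Q)=\Psi+\sum_na_nW(H_n)\ge F(q)+\kappa A-8\varepsilon .
$$
Consequently,
$$
\sqrt R\ge w+a_*\ge F(Q)+a_*\ge\sqrt q+\kappa A-a_*\log(3/q)-8\varepsilon .
$$
Now use $\sqrt q\ge a_0$ and $a_0+\kappa A\le1$, and allow for a later decrease of $\varepsilon$ in $R$. This gives (12). ∎

### B. Starting Without a Direct Channel

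Initially $Q=a_0^2$. When $a_0=0$, the algorithm starts at a stationary point and Proposition 3 does not apply. The next result shows that sampling noise supplies the required start.

**Proposition 4.** For every $C_1\ge1$, there are $C_2,C_3$, depending only on $K$ and $C_1$, with the following property. Let $0<\varepsilon\le1/2$, $a_*\le1/4$, and $a_0^2<q\triangleq(\varepsilon/N)^{C_2}$. Use a constant learning rate $\gamma\le(\varepsilon/N)^{C_3}$. With probability at least $1-3\varepsilon$, some block $t\le1+\gamma^{-3/2}$ has $Q\ge q$ and $\|\mathbf H\|\le(\varepsilon/N)^{C_1}$.

*Proof:* In this proof, $O^*(\cdot)$ hides a factor $N^C$. Taking $C_2\ge4$ gives $A\ge3/4$. Thus three REs, say $1,2,3$, have $a_n\ge1/(4N)$.

We begin by finding an unstable direction. Define $\lambda>0$ by $\sum_na_n^2\beta_n=1$, where $\beta_n=1/(\lambda+a_n^2)$. Then $1/(8N^2)\le\lambda\le1$. Let $\mathbf f$ have entries $f_n(\varphi)=\beta_n\operatorname{Re}(h_ne^{j\varphi})$.

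At $\mathbf H=0$, with $h_0$ replaced by zero, the derivatives of $\nu_n$ and $m_n$ in the direction $\mathbf f$ are $a_n^2\beta_n/2$ and $\lambda\beta_n/2$. By (1), $\nabla^2R\,\mathbf f=(\lambda/K)\mathbf f$ there. Hence, whenever $\|\mathbf H\|,a_0,\gamma\le r$,
$$
\nabla R=O^*(r),\qquad \nabla^2R\,\mathbf f=(\lambda/K)\mathbf f+O^*(r). \tag{14}
$$

Next we bound the noise in this direction. Under uniform sampling,
$$
\langle\mathbf f,\mathbf g\rangle=\delta\operatorname{Re}\sum_n\beta_nh_ne^{j\theta_n}.
$$
Since $K\ge3$, its Fourier coefficient at $e^{j(\theta_1+\theta_2-\theta_3)}$ is $(\beta_1+\beta_2)h_1h_2\bar h_3/2$, whatever the baseline. Parseval's identity and a perturbation of the sampling distribution give $\mathbb E_t\langle\mathbf f,\mathbf g\rangle^2\ge N^{-C}-O^*(r)$.

Put $z=\langle\mathbf f,\nabla R\rangle$. By (14) and Taylor's formula,
$$
\mathbb E_t\Delta z=\gamma\lambda z/K+O^*(\gamma r\|\nabla R\|+\gamma^2),\qquad
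\mathbb E_t(\Delta z)^2\ge\gamma^2(N^{-C}-O^*(r)).
$$
It follows that
$$
\mathbb E_t\Delta(z^2)\ge\gamma^2N^{-C}-O^*(\gamma r\|\nabla R\|^2+\gamma^2r).
$$
We also have $\mathbb E_t\Delta Q\ge\gamma\|\nabla R\|^2-O(\gamma^2)$.

Set $J=Q+N^{C'}z^2$ and $S=\|\nabla R\|^2+\gamma$. Choose $C'$ large, and then let $r\le(\varepsilon/N)^{C_1}$ be a sufficiently high power of $\varepsilon/N$. In the region of (14), we obtain $S\le1$ and, for some $1\le L\le N^C$,
$$
\mathbb E_t\Delta J\ge\frac{\gamma S}2,\quad
|\Delta J|\le L\gamma\sqrt S,\quad
\langle\nabla J,\nabla R\rangle\le L\|\nabla R\|^2,\quad
J\le LS. \tag{15}
$$
Only the last bound needs further justification. Summing
$$
a_n^2|m_n|^2+\lambda|\nu_n|^2\ge\lambda a_n^2\beta_n|m|^2
$$
gives $\sum_na_n^2|m_n|^2\ge\lambda Q$. Since $\|p(0,u)\|^2=|u|^2/(2K)$, equation (1) then gives $Q\le N^C\|\nabla R\|^2$ for small $r$. The term $z^2$ satisfies the same bound. We may also assume that $0\le J(0)\le La_0^2$.

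Define $J_-=2L^2\gamma/\varepsilon$ and $J_+=\varepsilon^3r^2/(72L)^2$. Choose $C_2$ so that $q\le J_+/(4L)$. Let $\tau$ be the first block in which $J\notin(-J_-,J_+)$ or $\|\mathbf H\|\ge r$.

By (15) and the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$, the stopped process $\exp(-J/(2L^2\gamma))$ is a supermartingale. The lower barrier is therefore reached with probability at most $e^{-1/\varepsilon}\le\varepsilon$.

Now let $Y=\sqrt{J+2J_-}$. Before $\tau$, we have $J_-\le Y^2\le5L^2S/\varepsilon$. The inequality $\sqrt{1+s}\ge1+s/2-s^2/2$ gives
$$
\mathbb E_t\Delta Y\ge\frac{\gamma S}{4Y}-\frac{L^2\gamma^2S}{2Y^3}
\ge\frac{\gamma S}{8Y}\ge\frac{\gamma\sqrt{\varepsilon S}}{18L}.
$$
For large $C_3$, the stopped process $Y$ is at most $2\sqrt{J_+}$. Optional stopping yields $\mathbb E\sum_{t<\tau}\gamma\sqrt S\le\varepsilon r/2$. With probability at least $1-\varepsilon$, this sum is at most $r/2$, and so
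$$
\tau-1\le\gamma^{-3/2},\qquad \sum_{t<\tau}\gamma\|\nabla R\|\le r/2 .
$$

Apply Lemma 1 to $Q$, $J$, and the coordinates of $\mathbf H$ over the first $\lfloor\gamma^{-3/2}\rfloor$ updates. With probability at least $1-\varepsilon$, the errors have total size $O^*(\gamma^{1/4}/\varepsilon)$. This is below $\min\{q,r/4\}$ for large $C_3$.

On the three favorable events, $\|\mathbf H^\tau\|<r$, so $J(\mathbf H^\tau)\ge J_+$. By (15),
$$
4Lq\le J_+\le Lq+L\sum_{t<\tau}\gamma\|\nabla R\|^2+q .
$$
The sum is therefore at least $2q$, which implies $Q(\mathbf H^\tau)\ge q$. ∎

### C. Global Guarantees

**Theorem 1 (Finite-time global guarantee).** For each $K\ge3$, there is a constant $C$ such that the following holds for every $N$, every channel, and every $0<\varepsilon\le1/2$. Run gradient sampling with $\gamma^t=\eta/\sqrt T$.

(a) If $a_0>0$, $0<\eta\le(\varepsilon a_0)^C$, and $T\ge N^2\eta^{-2}(\varepsilon a_0)^{-C}$, then
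$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{SNR}(\boldsymbol\theta^t)
\ge(a_0+\kappa A)^2-\varepsilon-2a_*\log\frac3{a_0^2}. \tag{16}
$$

(b) For any $a_0\ge0$, if $0<\eta\le(\varepsilon/N)^C$ and $T\ge\eta^{-7}$, then
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{SNR}(\boldsymbol\theta^t)
\ge(a_0+\kappa A)^2-\varepsilon-Ca_*\log\frac N\varepsilon .
$$

In both parts, $(a_0+\kappa A)^2\ge\kappa^2R_{\max}$.

*Proof:* For (a), apply Proposition 3 with $t_0=1$ and $q=a_0^2$. The squared learning rates sum to $\eta^2$. With probability at least $1-\varepsilon$, inequality (12) holds in all but $O(\varepsilon T)$ blocks. Use $\mathbb E\,\mathrm{SNR}(\boldsymbol\theta^t)=\mathbb ER(\mathbf H^t)$ and rescale $\varepsilon$.

For (b), we may assume that $a_*\le1/4$, since the bound is otherwise trivial for large $C$. Choose $C_1$ so that $(\varepsilon/N)^{C_1}\le\varepsilon/M$, and take $q$ from Proposition 4.

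If $a_0^2\ge q$, the claim follows from (a). Otherwise, Proposition 4 provides a starting time for Proposition 3 with probability at least $1-3\varepsilon$. The two stages occupy a fraction
$$
O\big(\eta^{-3/2}T^{-1/4}+N(\varepsilon q)^{-C}\eta^{-1}T^{-1/2}\big)
$$
of the blocks. This is $O(\varepsilon)$ when the constant in (b) is large enough. Since $\log(3/q)=O(\log(N/\varepsilon))$, rescaling $\varepsilon$ completes the proof. ∎

**Theorem 2 (Asymptotic global guarantee).** Let $K\ge3$, $a_0>0$, and $0<\varepsilon\le1/2$. Suppose that $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2\le(\varepsilon a_0)^C$. With probability at least $1-\varepsilon$, $\liminf_tR(\mathbf H^t)$ is at least the right side of (16).

*Proof:* Apply Proposition 3 with $t_0=1$ and $q=a_0^2$, and rescale $\varepsilon$. ∎

In summary, both types of learning rate considered in [1] give global guarantees when they are small enough. For REs of comparable strengths, the term containing $a_*$ in Theorem 1(b) is $O(\log(N/\varepsilon)/N)$.

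## V. Worst-Case and Random Channels

### A. Tightness of the Ratio

**Theorem 3 (Converse).** Let $K\ge2$ and $\varepsilon>0$. For every sufficiently large even $N$, there are a channel with $a_0>0$ and $a_*\le1/N$, and a number $\bar\gamma>0$, with the following property. Under any deterministic learning rates bounded by $\bar\gamma$, with probability at least $1-\varepsilon$,
$$
\sup_tR(\mathbf H^t)\le\big(\cos^2(\pi/K)+\varepsilon\big)R_{\max}.
$$

*Proof:* Fix small $a_0,\vartheta>0$. Set $h_0=a_0$ and $h_n=(A/N)e^{\pm j(\pi/K-\vartheta)}$, using each sign for half of the REs. The configuration $\boldsymbol\theta=0$ has SNR
$$
R_0=(a_0+A\cos(\pi/K-\vartheta))^2.
$$
Shifting the negative half by $2\pi/K$ shows that $R_{\max}\ge(A\cos\vartheta-a_0)^2$. Thus $R_0/R_{\max}\to\cos^2(\pi/K)$ as $a_0,\vartheta\to0$. It suffices to keep $R$ below $R_0+\varepsilon'$ for an arbitrary $\varepsilon'>0$.

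First consider the flow $\dot{\mathbf H}=\nabla R$ from zero. By symmetry, $m$ is real. Since $|m|^2\ge Q\ge a_0^2$, continuity gives $m\ge a_0$. If $1/N\le a_0\sin(\vartheta/2)$, then $|\arg m_n|\le\vartheta/2$. For every RE, phase $0$ therefore beats each other phase in conditional expected SNR by a fixed gap $d_0\in(0,1]$.

By (2), phase $0$ remains the most likely phase. Hence $\|\nabla_{H_n}R\|\ge d_0(1-\pi_n(0))/K$. Since $\int_0^\infty\|\nabla R\|^2\le1$, all the $\pi_n(0)$ tend to one along a common sequence of times. Monotonicity then gives $R\le R_0$ along the flow.

Let $X_{n\varphi}=H_n(0)-H_n(\varphi)$ for $\varphi\ne0$. Choose $X_0$ so large that the following hold whenever all $X_{n\varphi}\ge X_0$:

- $R\le R_0+\varepsilon'$, and $\pi_n(0)\ge1/2$ for every $n$.
- Every gap is at least $d_0/2$, and every nonzero phase has conditional expected SNR at most $R$.

In this region,
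$$
\mathbb E_t\Delta X_{n\varphi}\ge\frac{\gamma^td_0}4(1-\pi_n(0)),\qquad
\mathbb E_t(\Delta X_{n\varphi})^2\le4(\gamma^t)^2(1-\pi_n(0)).
$$
Since $|\Delta X_{n\varphi}|\le2\gamma^t$, each $\exp(-d_0X_{n\varphi}/(16\bar\gamma))$ is a supermartingale until the region is left.

The flow has all $X_{n\varphi}\ge X_0+2$ at some finite time $s_0$. Until the learning rates sum to $s_0$, their squares sum to at most $\bar\gamma(s_0+1)$. By Lemma 1 and Gronwall's inequality, the iterates follow the flow on this interval, uniformly in probability as $\bar\gamma\to0$. Once all $X_{n\varphi}\ge X_0+1$, the probability of ever leaving the region is at most $NKe^{-d_0/(16\bar\gamma)}$. Taking $\bar\gamma$ small proves the claim. ∎

Consider the worst case over channels with $a_*\le N^{-1/2}$, where we let $T\to\infty$ and then $\eta\to0$ for each channel. As $N\to\infty$ through even values, Theorems 1 and 3 give the following ratios.

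| $K$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| Worst-case ratio | $0$ | $1/4$ | $1/2$ | between $(1-2/K)^2$ and $\cos^2(\pi/K)$ |

### B. Global Optimality for Random Phases

The worst-case channel has specially aligned phases. For random phases, the loss disappears.

**Theorem 4 (Regret against the global optimum).** Let $K\ge2$, $B\ge1$, and $\varepsilon>0$. Fix amplitudes satisfying
$$
a_0\ge1/B,\qquad \sum_na_ne^{Na_n/B}\le B, \tag{17}
$$
and let the phases of $h_1,\ldots,h_N$ be independent and uniform. There are $N_0,\eta_0,C_0>0$, depending only on $(K,B,\varepsilon)$, such that the learning rate $\gamma=\eta/\sqrt T$ gives
$$
\mathbb E\sum_{t=1}^T\big(R_{\max}-\mathrm{SNR}(\boldsymbol\theta^t)\big)\le\varepsilon T
$$
whenever $N\ge N_0$, $0<\eta\le\eta_0$, and $T\ge C_0N^2/\eta^2$.

*Proof:* Rotate the channels so that $h_0=a_0$. Condition (17) implies
$$
a_*\le\varsigma\triangleq\Big(\sum_na_n^2\Big)^{1/2}\le B/\sqrt N.
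$$

We first construct a reference process. For a unit vector $u$, let $H^u(\tau)$ solve $\dot H=p(H,u)$ from zero. By (2), it equals $H_v$ with $v$ moving to infinity in the direction $u$. The function $c$ is convex, and $0<c(v)-\max_\varphi\langle v,e^{j\varphi}\rangle\le1$. Hence $\langle u,\mu(H^u(\tau))\rangle$ increases to $\max_\varphi\langle u,e^{j\varphi}\rangle$.

For uniform $u$, the function $k(\tau)=\mathbb E[\bar u\,\mu(H^u(\tau))]$ is real by symmetry. It is Lipschitz and increases from $0$ to $k_\infty=(K/\pi)\sin(\pi/K)$. Define deterministic functions of $s\ge0$ by
$$
\dot z=2\widetilde m,\qquad z(0)=0,\qquad \widetilde m=a_0+\sum_na_nk(Na_nz).
$$
Let $\widetilde H_n(s)=H^{u_n}(Na_nz(s))$, where $u_n=e^{-j\arg h_n}$. These processes are independent, so
$$
\frac{d\widetilde H_n}{ds}=2Np(\widetilde H_n,\bar h_n\widetilde m),\qquad
\mathbb E\Big|a_0+\sum_nh_n\mu(\widetilde H_n)-\widetilde m\Big|\le\varsigma . \tag{18}
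$$
We have $z(s)\ge2s/B$, and the REs with $Na_n<\varepsilon$ have total amplitude at most $\varepsilon$. Thus $\widetilde m\ge a_0+k_\infty A-2\varepsilon$ after a time $s_0$ depending only on $(K,B,\varepsilon)$.

Next we compare the algorithm with this process. Associate block $t$ with $s=(t-1)\gamma/N$, and let $t_1$ be the first block with $s\ge s_0$. Put
$$
d_n^t=\mathbb E\min\{1,\|H_n^t-\widetilde H_n(s)\|\},\qquad d^t=\sum_na_nd_n^t.
$$
The maps $\mu$ and $p(\cdot,u)$ are bounded and Lipschitz, and $p$ is linear in $u$. Lemma 1, (1), and (18) therefore give
$$
d_n^t\le C\eta+C\gamma a_n\sum_{i<t}(d_n^i+d^i+\varsigma).
$$
The first term includes the $O(\eta^2)$ error from discretizing (18).

By Jensen's inequality and (17), $\sum_nNa_n^2d_n^i\le Bd^i\log(B/d^i)$. Hence, for $t\le t_1$ and a constant $C_B$ depending on $(K,B)$,
$$
d^t\le d_{\mathrm{in}}+\frac{C_B\gamma}N\sum_{i<t}d^i\log\frac{eB}{d^i},
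\qquad d_{\mathrm{in}}=C\eta+C_B(s_0+1)\varsigma .
$$
The function $d\log(eB/d)$ is increasing on $[0,B]$. For small $d_{\mathrm{in}}$, comparison with the corresponding differential equation gives
$$
d^{t_1}\le eB\,\big(d_{\mathrm{in}}/(eB)\big)^{\exp(-C_B(s_0+1))}.
$$
This tends to zero as $\eta\to0$ and $N\to\infty$. Consequently, $\mathbb E|m|\ge a_0+k_\infty A-3\varepsilon$ in block $t_1$.

Finally,
$$
\sqrt{R_{\max}}\le a_0+\max_{|u|=1}\sum_n\max_\varphi\langle u,h_ne^{j\varphi}\rangle .
$$
The sum is 1-Lipschitz in $u$, with mean $k_\infty A$ and variance at most $\varsigma^2$. An $\varepsilon$-grid on the circle gives
$$
\mathbb E\sqrt{R_{\max}}\le a_0+k_\infty A+O(\varepsilon+\varsigma/\varepsilon).
$$
Since $|m|^2\le R\le R_{\max}\le1$, the expected regret in block $t_1$ is $O(\varepsilon)$ for large $N$. By Lemma 1, it is $O(\varepsilon+\eta)$ in every later block. Choosing $C_0$ large ensures that $t_1\le\varepsilon T$. Rescaling $\varepsilon$ completes the proof. ∎

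*Remark 2:* The second condition in (17) covers i.i.d. cascaded Rayleigh fading. The amplitudes then have exponential tails, so the condition holds for a fixed $B$ with probability tending to one.

*Remark 3:* The order $N^2/\eta^2$ is necessary for this learning-rate schedule. By (1), $\|\nabla R\|^2\le4\varsigma^2$. The expected SNR thus grows by at most $4B^2\eta\sqrt T/N+O(\eta^2)$ over the whole horizon.

## VI. Conclusion

Gradient sampling provides global SNR guarantees in polynomial time, although its objective has nearly worthless local optima. On large surfaces, its worst-case ratio is exactly $\cos^2(\pi/K)$ for $K\le4$. It is also asymptotically optimal for random phases under (17). Three questions remain open here: the exact ratio for $K\ge5$, the removal of the term containing $a_*$, and explicit values for the exponent $C$.

## References

[1] W. Lai, M. Li, and K. Shen, "Blind beamforming for intelligent reflecting surfaces: A gradient bandit approach," arXiv:2610.06565, 2026.

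[2] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[3] S. Ren, K. Shen, Y. Zhang, X. Li, X. Chen, and Z.-Q. Luo, "Configuring intelligent reflecting surface with performance guarantees: Blind beamforming," *IEEE Trans. Wireless Commun.*, 2023, arXiv:2112.02285.

[4] W. Lai, W. Wang, F. Xu, X. Li, S. Niu, and K. Shen, "Adaptive blind beamforming for intelligent surface," arXiv:2305.18998, 2023.

[5] "Near-optimal reconfigurable intelligent surface configuration: Blind beamforming with sensing," arXiv:2511.05132, 2025.

[6] J. Mei *et al.*, "Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates," in *NeurIPS*, 2024.

[7] R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li, "On the global convergence rates of decentralized softmax gradient play in Markov potential games," in *NeurIPS*, 2022.

[8] D. Chen, Q. Zhang, and T. T. Doan, "Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games," arXiv:2206.07642, 2022.

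[9] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos, "Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods," arXiv:2310.05309, 2023.

[10] M. Li, W. Lai, and H. Wang, "Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates," arXiv:2610.29673, 2026.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[12] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, "Escaping saddles with stochastic gradients," in *ICML*, 2018.

[13] A.-S. Sznitman, "Topics in propagation of chaos," in *École d'Été de Probabilités de Saint-Flour XIX*. Springer, 1991.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
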